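\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{exam}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\First}{\mathrm{First}}
\newcommand{\Last}{\mathrm{Last}}
\newcommand{\Succ}{\mathrm{Succ}}

\begin{document}

\begin{frontmatter}

\title{There is no logic for the tractable projective families of distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known projective fragments of statistical relational formalisms express only a small part of the projective families of distributions. We prove that every formalism which guarantees projectivity and supports accurate inference is incomplete, even for families whose probabilities are rational and computable in polynomial time. More precisely, there is a binary signature over which no recursively enumerable language of projective models expresses all these families, provided that inference is either exact, with no bound on its running time, or correct to $k$ binary digits in time $2^{o(k)}$. This answers the analogue for projectivity of Gurevich's question on a logic for polynomial time, without any complexity-theoretic assumption. It follows that the projective models of probabilistic answer set programming have no effective normal form, unlike those of the distribution semantics. The theorem fails for unary signatures, and extending it to time $2^{O(k)}$ would separate P from PSPACE.
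\end{abstract}

\begin{highlights}
\item No logic with accurate inference captures the tractable projective families
\item Secret sharing hides arbitrary computations in tractable projective families
\item Answer set programs with projective reducts have no effective normal form
\end{highlights}

\end{frontmatter}

\section{Introduction}

A statistical relational model specifies a probability distribution on every finite domain, and the usual formalisms do not ensure that these distributions fit together. Projectivity is the requirement that they do. In a projective model a query can be answered by grounding over the individuals it mentions, and under further assumptions parameters can be learned from sampled subdomains \cite{SR13,JS18}. One would therefore like a modelling language in which every model is projective by construction, and in which every reasonable projective model can be written down.

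Jaeger and Schulte \cite{JS18} isolated projective fragments of three standard formalisms and found them very restrictive. They later set the goal of maximally expressive frameworks for projective representation and inference, and took a first step by describing all projective families through exchangeable arrays \cite{JS20}. That description involves arbitrary measurable functions, so it provides neither a syntax nor an inference algorithm.

Subsequent work has examined the candidates in turn. Projective two-variable Markov logic networks are relational block models \cite{MS22}, and a projective family expressible by a function-free probabilistic logic program is expressible by a determinate one \cite{W21}. Weitk\"amper \cite{W22} then showed that a stronger deterministic component does not help. Whatever logic is placed on top of finitely many independent probabilistic predicates, a projective program defines nothing beyond the reducts of determinate programs. He also observed that answer set programs under the principle of indifference escape this limitation. This leaves open whether those programs have a projective normal form of their own, and whether some entirely different formalism could reach the goal.

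We answer both questions negatively. We make no assumption about the shape of a formalism. We ask only that its models can be listed, that they are all projective, and that it has an inference algorithm which is exact or converges reasonably quickly. Our main result, Theorem~\ref{thm:main}, states that over a certain binary signature every such formalism misses a projective family whose probabilities can be computed exactly in polynomial time.

The question parallels one of Gurevich \cite{G88}, who asked whether there is a logic for the polynomial-time properties of finite structures that are invariant under isomorphisms. Here properties are replaced by distributions, and isomorphisms by injections. A negative answer to Gurevich's question would separate P from NP. For projectivity the negative answer can be proved outright.

The proof encodes a computation in a projective family, so that a single marginal distribution certifies that the computation never halts. Encodings by density constraints are familiar from the theory of graph limits \cite{HN11,LS11,CKM18}. They do not suffice here, because the probabilities in such an encoding generally depend on the entire infinite object encoded, and a language for tractable families need not express them. Our main step is to make the computation verifiable from samples of a fixed size, while samples of size $n$ carry \emph{no} information about it beyond its first $O(n)$ steps. For this we adapt additive secret sharing, as used in secure computation and zero-knowledge proofs \cite{GMW87,ISW03,IKOS07}.

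\section{Frameworks}

In this section we define logics of projective families, and we introduce the constraints through which we will control a family.

\subsection{Preliminaries}

We write $\N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. Signatures are finite and relational, with positive arities. A signature is \emph{binary} if all its arities are at most two. An \emph{$L$-world} is an $L$-structure with a finite non-empty domain.

\begin{defn}
An \emph{$L$-family of distributions} $P$ assigns to each finite non-empty set $D$ a distribution $P_D$ on the $L$-worlds with domain $D$. It is \emph{projective} if for every injection $D'\to D$, the pullback of a world with distribution $P_D$ has distribution $P_{D'}$.
\end{defn}

It suffices to consider the domains $[n]$. We write $P_n$ for $P_{[n]}$, and $P(\omega)$ for the probability of a world $\omega$. By Kolmogorov's extension theorem, a projective family consists of the marginals of a random structure on $\N$ whose distribution is invariant under permutations. We call this its \emph{infinite world}.

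We describe computations by tilings. A \emph{tile set} is a finite set $\Gamma$ with a set of \emph{checks} $f=(d,\gamma,\gamma')$, where $d\in\{(1,0),(0,1)\}$ and $\gamma,\gamma'\in\Gamma$. A \emph{tiling} of a set of cells in $\N^2$ is a map $\tau$ from that set to $\Gamma$ such that there is no check $(d,\gamma,\gamma')$ and no cell $c$ with $\tau(c-d)=\gamma$ and $\tau(c)=\gamma'$. It \emph{begins with} a word $w$ over $\Gamma$ if $\tau(p,1)=w_p$ for all $p\le |w|$. Turing machines are run on the empty input.

\begin{fact}\label{fact:tiles}
There is a tile set $\Gamma$ such that from a Turing machine $M$ one can compute a word $w$ and a number $e$ with $2^e\ge|w|$ and the following properties.
\begin{enumerate}
\item If $M$ never halts, then $\N^2$ has a tiling beginning with $w$ whose restriction to $[N]^2$ is computable in time polynomial in $N$.
\item If $M$ halts within $T\ge2$ steps, then $[T^e]^2$ has no tiling beginning with $w$.
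\end{enumerate}
\end{fact}

This is the standard translation of machines into domino systems \cite{BGG97}, applied to a universal machine with polynomial overhead. The rows are successive configurations, the word $w$ supplies the input, and a halting configuration cannot be continued. We fix $\Gamma$ throughout.

\subsection{Logics of projective families}

\begin{defn}
A projective family $P$ is \emph{tractable} if there are integer-valued functions $W\ge0$ and $Z>0$, computable in time polynomial in $n$, such that $P(\omega)=W(\omega)/Z(n)$ for every world $\omega$ with domain $[n]$.
\end{defn}

This is a deliberately narrow notion, since our theorem becomes stronger as the class to be expressed becomes smaller.

\begin{exam}
Fully observed block models with rational parameters are tractable, and so is the uniformly random linear order. Another example is Laplace's rule of succession for a unary predicate, under which a world with $i$ positive instances among $n$ has probability $i!\,(n-i)!/(n+1)!$.
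\end{exam}

\begin{defn}
A \emph{projective logic} over $L$ consists of a recursively enumerable set of strings called \emph{sentences}, a projective $L$-family $P^s$ for each sentence $s$, and an \emph{inference algorithm}. Given a sentence $s$, a world $\omega$ and $k\in\N$, the algorithm returns a rational number within $2^{-k}$ of $P^s(\omega)$. The logic \emph{expresses} the families $P^s$.
\begin{itemize}
\item It has \emph{exact inference} if one can decide, given a sentence $s$, a world $\omega$ and a rational $q$, whether $P^s(\omega)=q$.
\item It has \emph{subexponential inference} if for each fixed $s$ and $\omega$ the inference algorithm runs in time $2^{o(k)}$.
\end{itemize}
\end{defn}

Neither condition limits the dependence of the running time on the sentence or the domain size. Sentences may also use auxiliary predicates or latent variables of any kind, since only the resulting $L$-family matters.

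\begin{exam}
Determinate probabilistic logic programs with rational weights, reduced to $L$, form a projective logic with exact inference. Any recursively enumerable set of Markov logic networks with rational weights and projective $L$-reducts forms a projective logic with subexponential inference. Indeed, a fixed query is then a quotient of finite sums of exponentials, which can be evaluated in time polynomial in $k$.
\end{exam}

\subsection{Statistical axioms}

\begin{defn}
For a quantifier-free formula $\psi(\vec x,y)$, the \emph{density term} $\|\psi\|$ denotes the proportion of elements $y$ satisfying $\psi(\vec x,y)$. A \emph{statistical axiom} is an equation $Q(\vec x)=0$, where $Q$ is a rational polynomial in density terms. A world \emph{$\delta$-satisfies} the axiom if $|Q(\vec a)|\le\delta$ for all tuples $\vec a$ from its domain.
\end{defn}

We read $Q=Q'$ as $Q-Q'=0$. If $y$ does not occur in $\psi$, then $\|\psi\|$ is the truth value of $\psi$. A universal sentence $\forall\vec x\,\varphi$ can thus be written as $\|\neg\varphi\|=0$, and a world that $\delta$-satisfies it for some $\delta<1$ satisfies it exactly.

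In an infinite world, the truth values of $\psi(\vec a,b)$ for $b$ outside $\vec a$ form an exchangeable sequence. By de Finetti's theorem \cite{K05} they almost surely have a limiting frequency, given which they are independent and identically distributed. We take this frequency as the value of $\|\psi\|$.

The next proposition is a quantitative form of the sum-of-squares technique used to force graph limits \cite{LS11}.

\begin{prop}\label{prop:form}
From a finite set of statistical axioms one can compute $m,C\in\N$ and a rational linear form $\Lambda(P)$ in the probabilities of the worlds with domain $[m]$, such that for every projective $P$:
\begin{enumerate}
\item If the axioms hold almost surely in the infinite world of $P$, then $\Lambda(P)=0$.
\item If $0<\delta\le1/2$ and $\Lambda(P)<\delta^C$, then some finite world $\delta$-satisfies all the axioms.
\end{enumerate}
\end{prop}

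\begin{proof}
We may assume that all axioms have the same number $v\ge1$ of free variables. Evaluating in the infinite world, put
\[
\Lambda(P)=\sum_Q\ \sum_{\vec a\in[v]^v}\mathbb E\big[Q(\vec a)^2\big].
\]
By dominated convergence, the expectation of a product $\prod_i\|\psi_i\|$ at $\vec a$ is the probability of $\bigwedge_i\psi_i(\vec a,b_i)$, where the $b_i$ are distinct elements outside $\vec a$. So $\Lambda$ is a linear form of the required kind, and the first claim is clear.

Let $A\ge1$ bound the number of axioms, the number of density terms, and the Lipschitz constants of the polynomials on the unit cube with the maximum norm. Put $\eta=\delta/(2A)$ and let $N\ge2v/\eta$. Consider the restriction of the infinite world to $[N]$, and a tuple $\vec a\in[N]^v$. Omitting the entries of $\vec a$ changes a proportion in $[N]$ by at most $\eta/2$. By Hoeffding's inequality, applied conditionally on the limiting frequency, a density term at $\vec a$ therefore differs from its limit by more than $\eta$ with probability at most $2\exp(-\eta^2N/4)$. We can compute $C_0$ from $A$ and $v$ such that, for all $\delta\le1/2$, the number $N=\lceil\delta^{-C_0}\rceil$ satisfies $N\ge 2v/\eta$ and
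\[
2AN^v\exp(-\eta^2N/4)<1/2 .
\]

By permutation invariance, $\mathbb E[Q(\vec a)^2]\le\Lambda(P)$ for every tuple $\vec a$. The probability that $|Q(\vec a)|>\delta/2$ in the infinite world for some axiom and some $\vec a\in[N]^v$ is thus at most $4AN^v\Lambda(P)/\delta^2$. For a computable $C$, this is below $1/2$ whenever $\Lambda(P)<\delta^C$. With positive probability neither kind of failure occurs, and then the restriction to $[N]$ $\delta$-satisfies the axioms.
\end{proof}

\section{Incompleteness of projective logics}

The following example shows why a computation cannot simply be written into a projective family.

\begin{exam}
Give each individual an independent number $t\in\N$ with probability $2^{-t}$, and let $R$ hold of the individual if a given machine is in a given state at time $t$. This family is projective. However, the binary expansion of the probability of $R(1)$ records the whole run, and this probability is rational only if that record is eventually periodic.
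\end{exam}

We therefore begin by encrypting the computation.

\subsection{Sharing a tiling}

All shares and matrices in this subsection are over the field $\F$.

\begin{defn}
A \emph{certificate} for $\alpha,\beta\in\F^N$ is a matrix $r\in\F^{N\times N}$ such that
\begin{align}
r_{ii}&=\alpha_i\beta_i &&\text{for all } i,\label{eq:diag}\\
r_{ij}+r_{ji}&=\alpha_i\beta_j+\alpha_j\beta_i &&\text{for all } i\ne j,\label{eq:pair}\\
\textstyle\sum_j r_{ij}&=0 &&\text{for all } i.\label{eq:row}
\end{align}
\end{defn}

This is a variant of the usual multiplication of shared secrets \cite{GMW87,ISW03}. It shows that a product vanishes, and it reveals nothing about the factors if even one row is withheld.

\begin{prop}\label{prop:cert}
A certificate for $\alpha,\beta$ exists if and only if $(\sum_i\alpha_i)(\sum_i\beta_i)=0$. In that case, let $r$ be a uniformly random certificate and let $K\subsetneq[N]$. Then the rows of $r$ indexed by $K$ are uniformly distributed subject to \eqref{eq:diag} and \eqref{eq:row} for $i\in K$ and to \eqref{eq:pair} for $i,j\in K$.
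\end{prop}

\begin{proof}
Under \eqref{eq:diag} and \eqref{eq:pair}, the sum of all entries is $(\sum_i\alpha_i)(\sum_i\beta_i)$. So the condition is necessary.

Assume that it holds, and let rows indexed by $K$ be given that satisfy the stated equations. Pick $h\in[N]\setminus K$. Fill in all remaining entries outside row $h$ and column $h$ in accordance with \eqref{eq:diag} and \eqref{eq:pair}. For $i\notin K\cup\{h\}$ choose $r_{ih}$ to satisfy \eqref{eq:row}, and then define row $h$ by \eqref{eq:diag} and \eqref{eq:pair}. The entries sum to zero, so row $h$ also satisfies \eqref{eq:row}.

For $K=\emptyset$ this proves existence. In general, it shows that restriction to the rows in $K$ is a surjection onto the stated solution set. An affine surjection preserves uniform distributions.
\end{proof}

Let $\tau$ be a tiling of $\N^2$. For a cell $c$, let $|c|$ be its larger coordinate. For $\gamma\in\Gamma$, let $\mathbf e_\gamma\in\F^\Gamma$ be the corresponding unit vector.

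\begin{defn}\label{def:label}
An \emph{address} is a tuple $(c,i,j)\in\N^2\times\N\times\N=\N^4$. The \emph{random labelling} of addresses associated with $\tau$ is obtained as follows.
\begin{enumerate}
\item Independently for each cell $c$, choose \emph{shares} $a_1(c),\dots,a_{|c|}(c)\in\F^\Gamma$ uniformly, subject to two conditions: their sum is $\mathbf e_{\tau(c)}$, and $a_i(c)$ has odd weight exactly when $i=1$. Put $a_i(c)=0$ if $i>|c|$ or if $c$ has a coordinate $0$.
\item For each cell $c$ and check $f=(d,\gamma,\gamma')$, put $\alpha_i=a_i(c-d)_\gamma$ and $\beta_i=a_i(c)_{\gamma'}$. Independently given the shares, choose a uniformly random certificate $r$ for $(\alpha_i)_{i\le|c|}$ and $(\beta_i)_{i\le|c|}$. Extend $r$ by zeros to $\N^2$, and put $\sigma_{ij}=r_{i1}+\dots+r_{ij}$.
\item The \emph{label} of $(c,i,j)$ consists of $a_i(c)$ and, for each check $f$, the three bits $\alpha_i$, $r_{ij}$ and $\sigma_{ij}$ belonging to $c$ and $f$.
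\end{enumerate}
\end{defn}

The certificates exist by Proposition~\ref{prop:cert}, because $\tau$ is a tiling.

Call an increasing bijection $\phi:I\to I'$ between finite subsets of $\N$ a \emph{similarity} if, for all $t,t'\in I$,
\[
\phi(t)=1\iff t=1
\qquad\text{and}\qquad
\phi(t')=\phi(t)+1\iff t'=t+1 .
\]
A similarity may change the lengths of the gaps in $I$ arbitrarily. The key property of the labelling is that this has no effect on its distribution, however irregular $\tau$ may be.

\begin{prop}\label{prop:hide}
If $\phi:I\to I'$ is a similarity, then the labels of the addresses $u\in I^4$ have the same joint distribution as the labels of the addresses $\phi(u)$.
\end{prop}

\begin{proof}
Let $h$ be the least positive integer outside $I$. Then $\phi$ fixes $1,\dots,h-1$, and $h\notin I'$. Setting $\phi(t-1)=\phi(t)-1$ extends $\phi$ to an increasing bijection from $J=I\cup(I-1)$ to $I'\cup(I'-1)$, under which positive numbers correspond to positive numbers. The labels in question involve only the shares $a_i(c)$ with $c\in J^2$ and $i\in I$, and the certificates of the cells in $I^2$.

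First consider the shares, which are independent for different cells. They vanish on both sides if $c$ has a coordinate $0$. Cells with $|c|<h$ are fixed by $\phi$, as are all indices $i\le|c|$ for such cells. For any other cell, the shares $a_i(c)$ with $i\le|c|$ and $i\neq h$ are independent and uniform among the vectors of the prescribed parity, since every choice of them is completed by exactly one admissible $a_h(c)$. The same holds for $\phi(c)$, and $\phi$ preserves the condition $i\le|c|$. So the relevant shares have the same joint distribution on both sides.

Now condition on all shares, so that the certificates are independent. If $|c|<h$, the certificates of $c$ are drawn from the same shares by the same rule on both sides. Let $c\in I^2$ with $|c|\ge h$, and let $K=I\cap[\,|c|\,]$. Call the maximal intervals of $[\,|c|\,]\setminus K$ \emph{gaps}. There is at least one, as $h\notin K$. The bits $r_{ij}$ and $\sigma_{ij}$ vanish if $i$ or $j$ exceeds $|c|$. For $i,j\in K$ they are determined by the submatrix $(r_{ij})_{i,j\in K}$ and the sums of the rows $i\in K$ over each gap.

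By Proposition~\ref{prop:cert}, the submatrix is uniform subject to \eqref{eq:diag} and \eqref{eq:pair}. Given the submatrix, the gap sums are uniform subject to \eqref{eq:row}. This description involves only $(\alpha_i,\beta_i)_{i\in K}$ and the positions of the gaps among the elements of $K$, and $\phi$ preserves those positions.
\end{proof}

\subsection{The projective family of a tiling}

For $b\ge0$, let \emph{block $b$} be the interval $\{2^b,\dots,2^{b+1}-1\}$. Define a probability distribution $\mu$ on $\N$ by
\[
\mu(t)=2^{-2b-1}\qquad\text{for $t$ in block $b$}.
\]
Thus $\mu(t)$ is of order $t^{-2}$. This slow decay is what will allow us to treat approximate inference.

We give each element $x$ of a domain four \emph{slots} $x_1,\dots,x_4$. The binary signature $L^*$ has, for $u,v\in[4]$, binary symbols written as $x_u\le y_v$ and $\Succ(x_u,y_v)$, and unary symbols written as $\First(x_u)$ and $\Last(x_u)$. It also has one unary symbol for each bit of a label. We write the label of $x$ as $a(x)$, $\alpha_f(x)$, $r_f(x)$ and $\sigma_f(x)$.

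\begin{defn}
The $L^*$-family $P^\tau$ is defined as follows. Draw the random labelling associated with $\tau$. Independently, fill all slots with independent numbers of distribution $\mu$, so that every element has an address. Interpret $\le$ as the order, $\Succ(t,t')$ as $t'=t+1$, $\First(t)$ as $t=1$, and $\Last(t)$ as saying that $t$ ends its block. Give every element the label of its address.
\end{defn}

The elements receive their addresses independently and from the same distribution, so $P^\tau$ is projective. The \emph{pattern} of a world is its reduct to $\le$, $\Succ$, $\First$ and $\Last$. Every pattern that occurs satisfies the following universal axiom.
\begin{description}
\item[(A1)] The relation $\le$ is a total preorder on slots, and its equivalence relation $\equiv$ respects $\Succ$, $\First$ and $\Last$. Slots satisfying $\First$ are minimal. If $\Succ(\xi,\xi')$, then $\xi<\xi'$ and no slot lies strictly between them.
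\end{description}

\begin{prop}\label{prop:pattern}
The probability of a pattern with domain $[n]$ is rational and computable in time polynomial in $n$. A common denominator for all these probabilities is also computable in time polynomial in $n$.
\end{prop}

\begin{proof}
Put $\nu=4n$. We may assume (A1). Let the $\equiv$-classes, in increasing order, have sizes $n_1,\dots,n_\ell$. The probability is the sum of $\prod_i\mu(t_i)^{n_i}$ over all $0=t_0<t_1<\dots<t_\ell$ that obey the pattern. For each $i\ge1$, the pattern prescribes whether $t_i=t_{i-1}+1$ and whether $t_i$ ends a block.

Let $F_b(i,\epsilon)$ be the corresponding sum over $t_{i+1},\dots,t_\ell\ge2^b$, assuming that $t_i=2^b-1$ if $\epsilon=1$ and that $t_i<2^b-1$ if $\epsilon=0$. We need $F_0(0,1)$, and we have $F_b(\ell,\epsilon)=1$. For $i<\ell$, distinguishing which classes lie in block $b$ gives
\begin{equation}\label{eq:rec}
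F_b(i,\epsilon)=F_{b+1}(i,0)+\sum_{j>i}N_b(i,\epsilon,j)\,2^{-(2b+1)(n_{i+1}+\dots+n_j)}F_{b+1}(j,\epsilon_j).
\end{equation}
Here $\epsilon_j$ records whether class $j$ satisfies $\Last$, and $N_b(i,\epsilon,j)$ counts the admissible placements of the classes $i+1,\dots,j$ in block $b$.

A placement leaves $j-i+1$ possibly empty runs of unoccupied positions. Unless the pattern excludes all placements, it requires some runs to be empty and some to be non-empty, and leaves the others free. Let $b_0$ be least with $2^{b_0}>2\nu+1$. For $b\ge b_0$, the count $N_b(i,\epsilon,j)$ is therefore zero or an explicit binomial coefficient, which is a polynomial in $2^b$ of degree at most $j-i$. Hence the coefficient of $F_{b+1}(j,\epsilon_j)$ in \eqref{eq:rec} is a polynomial in $z=2^{-b}$ with no constant term and of degree at most $2(n_{i+1}+\dots+n_j)$.

By downward induction on $i$, we compute polynomials in $z$ of degree at most $2(n_{i+1}+\dots+n_\ell)$ that equal $F_b(i,\epsilon)$ for all $b\ge b_0$. By the induction hypothesis, \eqref{eq:rec} has the form $F_b(i,0)=F_{b+1}(i,0)+\sum_{p\ge1}g_pz^p$. Since $F_b(i,0)\to0$ as $b\to\infty$,
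\[
F_b(i,0)=\sum_{p\ge1}\frac{g_p}{1-2^{-p}}\,z^p .
\]
Equation \eqref{eq:rec} then gives $F_b(i,1)$. Finally we evaluate at $b=b_0$ and apply \eqref{eq:rec} for $b=b_0-1,\dots,0$, with the exact counts for these blocks.

This takes polynomially many arithmetic operations. Each of the $\ell+b_0$ rounds increases the largest absolute value by a factor of at most $2^{\mathrm{poly}(n)}$. All denominators divide
\[
2^{q(n)}\Big(\nu!\prod_{p=1}^{2\nu}(2^p-1)\Big)^{\nu}
\]
for a fixed polynomial $q$. So all numbers have polynomial length.
\end{proof}

\begin{prop}\label{prop:tract}
If the restriction of $\tau$ to $[N]^2$ is computable in time polynomial in $N$, then $P^\tau$ is tractable.
\end{prop}

\begin{proof}
Let $\omega$ be a world with domain $[n]$ whose pattern has positive probability. Any two fillings of the slots with this pattern differ by a similarity. By Proposition~\ref{prop:hide}, they give the same probability $\pi$ to the labels observed in $\omega$. Thus $P^\tau(\omega)$ is $\pi$ times the probability of the pattern, and by Proposition~\ref{prop:pattern} it remains to compute $\pi$.

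Shrinking every gap to length one is a similarity, so we may compute $\pi$ using addresses in $[8n]^4$. This need not preserve $\Last$, but $\Last$ plays no part in Proposition~\ref{prop:hide}.

The shares of the cells in $[8n]^2$ are uniform on an affine space whose equations can be written down in polynomial time. The observed values of $a$ and $\alpha_f$ are affine conditions on these shares. Gaussian elimination gives their probability and, if it is positive, one assignment of shares that meets them.

Fix a cell $c$ and a check $f$, and let $K$ be the set of $i\le|c|$ for which some element has an address $(c,i,j)$. The observed values of $r_f$ and $\sigma_f$ at $c$ depend only on the rows of the certificate indexed by $K$. Given the shares, the distribution of these rows depends only on $(\alpha_i,\beta_i)_{i\in K}$. This is trivial if $K=[\,|c|\,]$, and otherwise follows from Proposition~\ref{prop:cert}. All these $\alpha_i$ and $\beta_i$ are observed.

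The conditional probability of the observed certificate bits is therefore the same for every assignment of shares that agrees with the observations. We compute it for the assignment already found, again by Gaussian elimination. Altogether $\pi$ is $0$ or $2^{-p}$, where $p\le|L^*|\,n$ because each observed bit imposes one affine condition.
\end{proof}

\subsection{Forcing a tiling}

Although the tiling is hidden, finitely many statistical axioms guarantee its existence. Fix a word $w$. In (A2) we write $(c,i,j)$ and $(c',i',j')$ for the slots of $x$ and $y$, and express conditions on them by $\le$, $\Succ$ and $\First$. For a check $f=(d,\gamma,\gamma')$ we put $\beta_f(x)=a(x)_{\gamma'}$.

\begin{description}
\item[(A2)] For all $x,y$ and every check $f=(d,\gamma,\gamma')$, the vector $a(x)$ has odd weight exactly when $i=1$, and
\begin{align*}
a(x)&=0 &&\text{if } i>|c|,\\
a(x)&=a(y) &&\text{if } (c',i')=(c,i),\\
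\alpha_f(x)&=a(y)_\gamma &&\text{if } (c'+d,i')=(c,i),\\
r_f(x)&=\alpha_f(x)\beta_f(x) &&\text{if } i=j,\\
r_f(x)+r_f(y)&=\alpha_f(x)\beta_f(y)+\alpha_f(y)\beta_f(x) &&\text{if } (c',i',j')=(c,j,i),\\
\sigma_f(x)&=r_f(x) &&\text{if } j=1,\\
\sigma_f(y)&=\sigma_f(x)+r_f(y) &&\text{if } (c',i',j')=(c,i,j+1),\\
\sigma_f(x)&=0 &&\text{if } j=|c|.
\end{align*}
\item[(A3)] For each $p\le|w|$ and all $x^1,\dots,x^p$: if each $x^i$ has cell $(p,1)$ and third slot $i$, then $\sum_i a(x^i)=\mathbf e_{w_p}$.
\item[(A4)] The following density equations hold:
\begin{gather}
\|\First(y_1)\|=\tfrac12,\label{eq:first}\\
\|\Succ(x_1,y_1)\|=\big(1-\tfrac34\|\Last(x_1)\|\big)\,\|y_1\equiv x_1\|,\label{eq:succ}\\
\|\Last(x_1)\|\,\big(\|y_1\equiv x_1\|-2\|y_1>x_1\|^2\big)=0,\label{eq:last}\\
\Big\|\bigwedge_{u=1}^4 y_u\equiv x^u_1\Big\|=\prod_{u=1}^4\|y_1\equiv x^u_1\|.\label{eq:prod}
\end{gather}
\end{description}

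Axioms (A1)--(A3) are universal sentences. In (A3), the numbers $1,\dots,p$ are named by requiring that the third slots of $x^1,\dots,x^p$ form a $\Succ$-chain starting at $\First$.

If $\tau$ begins with $w$, then all the axioms hold almost surely in the infinite world of $P^\tau$. For (A2) and (A3) this is Definition~\ref{def:label}. For (A4) it follows from the law of large numbers, since the blocks after block $b$ have total mass $2^{-b-1}$.

\begin{prop}\label{prop:force}
Let $T\ge\max(2,|w|)$ and $\delta=\frac12(256T^2)^{-4}$. If some finite world $\delta$-satisfies \textup{(A1)--(A4)}, then $[T]^2$ has a tiling beginning with $w$.
\end{prop}

\begin{proof}
Choose $B$ with $4T\le2^B<8T$, and note that $T\delta\le4^{-B}/16$. We first construct $\equiv$-classes $X_1,\dots,X_T$ such that $X_1$ satisfies $\First$ and each class is related to the next by $\Succ$. Let $m_j$ and $u_j$ be the proportions of elements whose first slot lies in $X_j$ and above $X_j$ respectively. Let $b_j$ be the number of classes among $X_1,\dots,X_{j-1}$ that satisfy $\Last$. We maintain
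\begin{equation}\label{eq:inv}
b_j\le B\qquad\text{and}\qquad |m_j-2^{-2b_j-1}|\le j\delta .
\end{equation}
This implies $m_j\ge4^{-B}/4>(256T^2)^{-1}$.

Equation \eqref{eq:first} provides $X_1$. Given $X_j$ with $j<T$, apply \eqref{eq:succ} to an element whose first slot lies in $X_j$. As $m_j/4>\delta$, a successor class $X_{j+1}$ exists. It is unique by (A1), so it satisfies the second part of \eqref{eq:inv}.

Suppose that $b_{j+1}=B+1$. Then $X_j$ satisfies $\Last$ and $b_j=B$. Let $X_i$ be the previous class satisfying $\Last$, so that $b_i=B-1$. By \eqref{eq:last} and \eqref{eq:inv},
\[
u_i^2\ge4^{-B}-T\delta\ge\tfrac{15}{16}4^{-B},
\qquad
u_j^2\le4^{-B-1}+T\delta\le\tfrac5{16}4^{-B}.
\]
Hence $u_i-u_j>2^{-B}/4$. On the other hand, the classes are consecutive by (A1), and $b_{i+1}=\dots=b_j=B$. Therefore
\[
u_i-u_j=m_{i+1}+\dots+m_j\le T4^{-B}\le2^{-B}/4 .
\]
This contradiction completes the induction.

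Identify $X_j$ with $j$. Any product of four of the $m_j$ exceeds $\delta$, so by \eqref{eq:prod} every address in $[T]^4$ belongs to some element. Choose one such element for each address. By (A2), the vector $a(x)$ of the element at $(c,i,j)$ does not depend on $j$, and we call it $a_i(c)$. The sum $v(c)=\sum_{i\le|c|}a_i(c)$ has odd weight, so we can choose a tile $\tau(c)$ in its support. By (A3), $\tau$ begins with $w$.

Let $f=(d,\gamma,\gamma')$ be a check, and let $c$ and $c-d$ lie in $[T]^2$. By (A2), the bits $r_f$ at the addresses $(c,i,j)$ with $i,j\le|c|$ form a certificate for $(a_i(c-d)_\gamma)_{i\le|c|}$ and $(a_i(c)_{\gamma'})_{i\le|c|}$. Since $a_i(c-d)=0$ for $i>|c-d|$, Proposition~\ref{prop:cert} gives $v(c-d)_\gamma\,v(c)_{\gamma'}=0$. So $\tau$ does not violate the check.
\end{proof}

\subsection{The incompleteness theorem}

We can now assemble the encoding on which our main result rests.

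\begin{thm}\label{thm:encode}
From a Turing machine $M$ one can compute $m,C\in\N$ and a rational linear form $\Lambda$ in the probabilities of the $L^*$-worlds with domain $[m]$, with the following properties.
\begin{enumerate}
\item If $M$ never halts, then $\Lambda(P)=0$ for some tractable projective family $P$.
\item If $M$ halts within $T\ge2$ steps, then $\Lambda(P)\ge T^{-C}$ for every projective family $P$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $w$ and $e$ from Fact~\ref{fact:tiles}. Apply Proposition~\ref{prop:form} to (A1)--(A4), obtaining $m$, $\Lambda$ and an exponent $C_1$.

If $M$ never halts, let $\tau$ be the tiling of Fact~\ref{fact:tiles}. Then $\Lambda(P^\tau)=0$, and $P^\tau$ is tractable by Proposition~\ref{prop:tract}.

If $M$ halts within $T$ steps, then by Proposition~\ref{prop:force} no finite world $\delta$-satisfies the axioms for $\delta=\frac12(256T^{2e})^{-4}\ge T^{-8e-33}$. Hence $\Lambda(P)\ge\delta^{C_1}$ for every projective $P$, and we can take $C=(8e+33)C_1$.
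\end{proof}

\begin{thm}\label{thm:main}
No projective logic over the binary signature $L^*$ that has exact inference or subexponential inference expresses every tractable projective family.
\end{thm}

\begin{proof}
Suppose that a projective logic over $L^*$ expresses all tractable projective families.

Assume first that it has exact inference. By Theorem~\ref{thm:encode}, a machine $M$ never halts if and only if there are a sentence $s$ and a rational distribution $q$ on the worlds with domain $[m]$ such that $P^s_m=q$ and $\Lambda(q)=0$. This condition is semi-decidable, which contradicts the undecidability of the halting problem.

Now assume that it has subexponential inference. Let $E$ be the following procedure. Given the code of a machine $M$, it computes $m$, $C$ and $\Lambda$. It then dovetails over all pairs of a sentence $s$ and a number $j\in\N$. For each pair it approximates $\Lambda(P^s)$ to within $2^{-Cj-2}$, and it \emph{announces} $j$ if the result is at most $2^{-Cj-1}$. The procedure has two properties.
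\begin{enumerate}
\item[(a)] If $E$ announces $j$, then $M$ does not halt within $2^j$ steps. Indeed, $P^s$ is projective and $\Lambda(P^s)<(2^j)^{-C}$.
\item[(b)] If $M$ never halts, then $E$ announces each $j$ within $2^{o(j)}$ steps. Indeed, some sentence $s$ has $\Lambda(P^s)=0$. For this $s$, the approximation needs a fixed set of queries to precision $k=Cj+O(1)$, and dovetailing adds only polynomial overhead.
\end{enumerate}

By the recursion theorem, there is a machine $M$ that writes down its own code $x$, runs $E$ on $x$ while counting the steps $t$ of $E$, and halts as soon as $E$ announces some
\[
j\ge \kappa\,\lceil\log_2(t+|x|)\rceil .
\]
Writing the code, simulating and testing take time polynomial in $t+|x|$, with a degree independent of the constant $\kappa$. We can therefore choose $\kappa$ so that $M$, if it halts at step $t$ of $E$, has used at most $(t+|x|)^\kappa$ steps in total.

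If $M$ halts on the announcement of $j$, then it halts within $2^j$ steps, contrary to (a). So $M$ never halts. By (b), every sufficiently large $j$ is then announced early enough to pass the test, so $M$ halts. This is a contradiction.
\end{proof}

We apply the theorem to answer set programs. Consider a function-free normal program, with constraints and equality, that has a stable model on every non-empty finite domain. The principle of indifference, as used in P-log \cite{BGR09} and discussed in \cite{W22}, makes its stable models equally likely. Forgetting the predicates outside $L$ gives an $L$-family, the \emph{$L$-reduct} of the program.

\begin{cor}\label{cor:asp}
Every tractable projective $L$-family is the $L$-reduct of an answer set program. Consequently, for every recursively enumerable set of answer set programs whose $L^*$-reducts are all projective, some answer set program has a projective $L^*$-reduct that differs from all of theirs.
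\end{cor}

\begin{proof}
Let $P(\omega)=W(\omega)/Z(n)$. Choose $g$ and $p$ with $W(\omega)<2^{gn^p}$ for all $n$ and all worlds $\omega$ of size $n$. The program guesses an $L$-world $\omega$, a linear order, and $g$ relations of arity $p$. By means of the order, these relations encode a number with $gn^p$ binary digits. The program rejects the guess unless this number is less than $W(\omega)$.

This is a polynomial-time property of ordered structures, and every such property is definable in stratified Datalog \cite{DEGV01}. A stratified test has exactly one stable model over each guess. So $\omega$ is the reduct of exactly $n!\,W(\omega)$ stable models, and the $L$-reduct of the program is $P$.

A set of programs as in the second claim is a projective logic with exact inference, since the stable models on a finite domain can be counted. By Theorem~\ref{thm:main} it misses a tractable projective family.
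\end{proof}

Finally, we show that the hypotheses of Theorem~\ref{thm:main} leave little room for improvement.

\begin{prop}\label{prop:sharp}
Let $L$ be a signature.
\begin{enumerate}
\item Some projective logic over $L$ expresses all tractable projective families. If $\mathrm{P}=\mathrm{PSPACE}$, its inference algorithm can be chosen to run in time $2^{O(k)}$ for each fixed sentence and world.
\item If $L$ is unary, some projective logic over $L$ with exact inference expresses all tractable projective families.
\end{enumerate}
\end{prop}

\begin{proof}
A sentence is a pair of polynomially clocked machines for $W$ and $Z$. Let $Q_n(\omega)=W(\omega)/Z(n)$. Call $m$ \emph{good} if $Q_m$ is an isomorphism-invariant probability distribution with marginals $Q_1,\dots,Q_{m-1}$. The good numbers form an initial segment of $\N$. If all numbers are good, the sentence denotes $Q$, so every tractable projective family is expressed. If none is good, it denotes the family in which all relations are empty.

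Suppose that there is a greatest good number $m^*$. For the first claim, the sentence denotes the family obtained by drawing a world from $Q_{m^*}$ and pulling it back along a uniformly random map $D\to[m^*]$. This family is projective. For $n\le m^*$, its probabilities on $[n]$ are within $n^2/m^*$ of those of $Q_n$, because this bounds the probability that the map is not injective.

On a world $\omega$ of size $n$, the inference algorithm tests all $m\le n^22^k$. If they are all good, it returns $Q_n(\omega)$. Otherwise it knows the family denoted and computes the answer exactly, at a cost independent of $k$. Testing goodness is a problem in PSPACE when $m$ and the clock bound are given in unary. This gives the conditional time bound.

For the second claim, require in addition of a good $m$ that $Q_m$ be a mixture of distributions under which the elements are independent and identically distributed. By de Finetti's theorem, all numbers remain good when $Q$ is projective. By Carath\'eodory's theorem, a computably bounded number of mixture components suffices. The requirement is thus a first-order statement about the real field. It is decidable, and if it holds we can compute a mixture with real algebraic parameters. If $m^*$ exists, let the sentence denote the family given by the mixture computed for $Q_{m^*}$. Its marginal on $[n]$ is $Q_n$ when $n$ is good, and otherwise it has explicitly computable algebraic probabilities. So inference is exact.
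\end{proof}

\section{Discussion and conclusion}

We have shown that a formalism cannot simultaneously guarantee projectivity, offer exact or subexponential inference, and express all tractable projective families. Any two of these can be had. Determinate programs give up expressivity, unrestricted answer set programs give up the guarantee, and the logic of Proposition~\ref{prop:sharp}(1) gives up accurate inference.

Weitk\"amper \cite{W22} attributes the narrowness of projective probabilistic logic programs to the separation of a free random part from a deterministic one. That narrowness comes with a normal form, since determinate programs are easy to recognise and express everything that projective programs can. Corollary~\ref{cor:asp} shows that the principle of indifference adds enough expressivity to reach every tractable projective family, and that this rules out any such normal form. This is stronger than saying that projectivity is undecidable, because a normal form has to contain only one representation of each family. Indeed, Theorem~\ref{thm:main} implies that for every sound, recursively axiomatised theory there is a tractable projective family none of whose answer set programs can be proved in that theory to have a projective reduct.

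The closest earlier negative results concern graph limits. Hatami and Norine \cite{HN11} proved that the validity of linear inequalities between homomorphism densities is undecidable. A false inequality has a finite counterexample, however, and the language of block models already contains such counterexamples. Cooper, Kr\'al' and Martins \cite{CKM18} showed that every graphon occurs inside one that is determined by finitely many densities, but this gives no control over the complexity of the resulting probabilities. Ackerman et al.\ \cite{AAFRR18} found computable exchangeable graphs with no $L^1$-computable graphon, which is an obstruction to one particular form of representation. Theorem~\ref{thm:main} applies to every form of representation, and the missing family is tractable.

The last step of its proof is a time-bounded version of G\"odel's diagonal argument, of the kind used for finitistic consistency statements \cite{P86}. Connections between bounded halting problems and logics for polynomial time have been studied by Chen and Flum \cite{CF12}. The argument is unconditional here because $k$ digits of one marginal certify exponentially many steps of a computation, which the secret sharing relieves the family of ever carrying out. By Proposition~\ref{prop:sharp}, an extension to inference in time $2^{O(k)}$ would prove $\mathrm{P}\ne\mathrm{PSPACE}$.

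Two natural restrictions remain open. The signature $L^*$ has several binary symbols, and we do not know whether the theorem holds for undirected graphs. Moreover, the shares are global random variables, so our argument does not cover the class of families in which disjoint sets of individuals are independent. It would be interesting to know whether the tractable families with this independence property have a logic.

\end{document}
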